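# The right endpoint from misreported records

Claude

*Autonomous unpublished manuscript*

### A general estimator for analytic densities under errors of unknown law

**Abstract.** We estimate the finite right endpoint $x^F$ of a random variable $X$ from observations $Z=X+\varepsilon$ whose errors have an unknown law. The density of $X$ is assumed analytic, with bounds that hold up to a sector at $x^F$, over the range from which errors can reach the recorded data. If the errors are independent of $X$ and nonnegative, and their support starts at zero, then $x^F$ is identified. This holds even when no record is exact, and although the extreme value index $\gamma$ is not identified. An explicit estimator, which needs a lower bound on the width of the region of analyticity, is strongly consistent and is an upper confidence bound, in the Weibull and Gumbel domains alike. When a positive share of the records is exact, its rate for power tails with $-1\le\gamma<0$ is $n^{\gamma/(2+\gamma)}$ up to logarithms, which is minimax. For negative Fréchet tails it then has the rate of the maximum of an error-free sample. A second estimator, free of tuning constants, attains these two rates under errors of either sign whose law may depend analytically on $X$, provided zero is the most probable error at the endpoint. Analyticity cannot be weakened to infinite differentiability.

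**KEY WORDS AND PHRASES:** Extreme value theory, Endpoint estimation, Measurement error, Identification, Minimax rates, Human lifespan

## 1 Introduction

Inference about the largest values of a random variable usually starts from the extreme value theorem. A distribution function (d.f.) $F$ lies in the max-domain of attraction $\mathcal D(G_\gamma)$ when its linearly normalized sample maxima converge to
$$G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0,$$
and $\gamma$ is called the extreme value index (EVI). The right endpoint
$$x^F:=\sup\{x:F(x)<1\}$$
is finite throughout the Weibull domain, $\gamma<0$, and in part of the Gumbel domain, $\gamma=0$. The classical estimators of $x^F$ extrapolate from the top order statistics by means of the EVI (Hall, 1982; de Haan and Ferreira, 2006, Section 4.5). Fraga Alves and Neves (2014) proposed a formula that does not involve it. Fraga Alves, Neves and Rosário (2017) studied that formula as a general estimator for both domains and applied it to the lifetimes of supercentenarian women.

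The last paper points to a difficulty that its theory does not cover: very high ages are often misreported. The quality of the records has remained central to the debate on the human lifespan (Rootzén and Zholud, 2017; Newman, 2018; Belzile et al., 2022). Suppose that we observe
$$Z=X+\varepsilon,$$
where $X$ has d.f. $F$ and $\varepsilon\ge0$ is an independent overstatement with right endpoint $B>0$. However rare the errors are, the largest observation converges to $x^F+B$. Every estimator that exceeds the sample maximum is then inconsistent.

This paper shows that $x^F$ can be recovered without knowing the law of the errors, their size or their frequency. We assume that the density of $X$ is analytic, in the quantitative sense of condition (C1) below, and that arbitrarily small errors are possible. The endpoint is then the first point at which the law of $Z$ fails to be analytic. The difficulty is to prove that no error law can erase this singularity, and to bound its strength from below. The bound leads to an estimator that is consistent for every such error law, and whose rate is optimal up to logarithms for bounded densities of power type. The EVI is not identified in this model. Dispensing with it, which was a convenience for the general estimator, here becomes a necessity.

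Earlier work on endpoints under additive errors needs information about the errors that we do not have. Goldenshluger and Tsybakov (2004) use the error law or its behaviour at the edge of its support. Kneip, Simar and Van Keilegom (2015) and Brunel, Klusowski and Yang (2021) treat normal errors. Hall and Simar (2002) let the errors be small and look for the boundary as a feature of the contaminated density, an idea that we follow. The closest result with a nonparametric error law is that of Florens, Simar and Van Keilegom (2020), who require it to be symmetric. Capitao-Miniconi, Gassiat and Lehéricy (2023) allow unknown noise for multivariate signals. Qi (2026) studies a non-additive measurement kernel under which the shape of a bounded tail is identified and its scale is not. In the mean-shift contamination model of Diakonikolas et al. (2026) the shifts are arbitrary, but the base distribution is known up to location and more than half of the records are exact.

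Our analytic tools are classical. Gaussian windows characterize analyticity through the Fourier–Bros–Iagolnitzer transform (Sjöstrand, 1982). Locating a singularity by high-frequency coefficients goes back, in statistics, at least to Wang (1995) and Raimondo (1998). The identification result is a relative of Titchmarsh's convolution theorem and of the theory of singular supports of convolutions (Hörmander, 1983, Chapter XVI). Titchmarsh's theorem pairs ends of two supports on the same side, whereas we must pair the right end of one law with the left end of the other.

Section 2 sets out the assumptions and the estimators. Section 3 states the results, Section 4 compares the rates in key examples and examines the assumptions, and Section 5 concludes. All proofs are in Appendix A.

## 2 Semi-parametric approach to misreported records

Let $(X_i,\varepsilon_i)$, $i\ge1$, be independent copies of $(X,\varepsilon)$, and let $Z_i=X_i+\varepsilon_i$. We assume $x^F<\infty$ and write $\bar F=1-F$. The errors are described by a d.f. $H$ with right endpoint $B\in[0,\infty]$. We use only those among $Z_1,\dots,Z_n$ that exceed a fixed threshold $u\in[-\infty,x^F)$. These come from values of $X$ above $u-B$, and our assumption on $F$ concerns that range. Put $\ell(x):=\min(x^F-x,1)$.

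**(C1)** There are $\kappa\in(0,1]$ and $M\ge1$ such that, for every $x\in(u-B,x^F)$, $F$ has a density $f$ on the interval $|z-x|<\kappa\ell(x)$. This density extends holomorphically to the disc $|\zeta-x|<\kappa\ell(x)$, where $|f|\le M/\ell(x)$.

When $u-B$ is finite, (C1) holds if $f$ is analytic on a neighbourhood of $[u-B,x^F)$ and $(x^F-\zeta)f(\zeta)$ extends boundedly to a small sector with vertex $x^F$. No domain of attraction is prescribed. We consider two alternative assumptions on the errors.

**(C2)** *Overstated records.* The error $\varepsilon$ is nonnegative and independent of $X$, and its d.f. satisfies $H(t)>0$ for all $t>0$.

**(C3)** *Zero is the most probable error.* Given $X=x$, the error has law $w(x,s)H(ds)$ with $0\le w\le M$. Each $w(\cdot,s)$ extends holomorphically, with modulus at most $M$, to the discs of radius $\kappa$ centred in $(u-B,x^F]$. The law $H^*(ds):=w(x^F,s)H(ds)$ satisfies $H^*\{0\}>H^*\{s\}$ for all $s\ne0$.

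Under (C2) the law $H$ is otherwise arbitrary, and every record may be wrong. Under (C3) the errors may have either sign and may depend on the true value. The exact records need not be a majority.

Throughout, $L:=\log n$. Both estimators are built on a local empirical characteristic function and a local count,
$$T_n(x,h,\nu):=\sum_{j:\,|Z_j-x|\le3h}e^{\mathrm i\nu Z_j/h}\,n^{-(Z_j-x)^2/h^2},\qquad N_n(x,h):=\#\{j:|Z_j-x|\le3h\}.$$
A triple $(x,h,\nu)$ is *admissible* if
$$h\in\{1,2^{-1},\dots,2^{-n}\},\qquad x>u+3h,\qquad 8L\le\nu\le n.$$
It is *significant* if, in addition, $|T_n(x,h,\nu)|\ge L\sqrt{N_n(x,h)+1}$.

For overstated records we take the leftmost significant window, moved to the right by a multiple $A$ of its scale:
$$\hat x^F:=\inf\{x+Ah:\ (x,h,\nu)\text{ is significant and }Ah\le1\},\qquad \inf\emptyset:=\infty. \tag{1}$$

Under (C3) we take the highest peak at the finest significant scale. Let $S_n(h)$ and $N_n(h)$ be the suprema of $|T_n(x,h,\nu)|$ and $N_n(x,h)$ over admissible $x$ and $\nu$. Let $\tilde h$ be the smallest admissible $h$ with $S_n(h)\ge L\sqrt{N_n(h)+1}$. Then $\tilde x^F$ is the first coordinate of any admissible triple such that
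$$|T_n(\tilde x^F,\tilde h,\nu)|\ge S_n(\tilde h)-1. \tag{2}$$
If there is no such scale, $\tilde x^F$ is defined arbitrarily.

## 3 Endpoint identification and estimation

We begin with identification.

**Proposition 1.** *Under (C1) and (C2), $Z$ has a real-analytic density on $(u,x^F)$, but on no neighbourhood of $x^F$. Hence the law of $Z$ on $(u,\infty)$ determines $x^F$.*

The accuracy of estimation is governed by
$$q(d):=P(x^F-X+\varepsilon\le d),$$
the probability that a record is both nearly maximal and nearly correct. Under (C2), $q(d)\ge\bar F(x^F-d/2)\,H(d/2)>0$ for all $d>0$.

**Theorem 2.** *Assume (C1) and (C2), and let $A\ge4/\kappa$. There is $n_0$, depending only on $M$, such that for $n\ge n_0$ the following hold with probability at least $1-n^{-2}$.*

1. *$\hat x^F\ge x^F$.*
2. *Let $K\in[1,L]$, $d\ge2^{-n}$ and $r:=2(A+K+3)K^2d$. If $r\le\min(1,x^F-u)$ and*
$$n\,q(d)^2\ \ge\ L^4\,e^{86L/(\kappa K)}\,P(|Z-x^F|\le r), \tag{3}$$
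*then $\hat x^F\le x^F+r$.*

The first part makes $\hat x^F$ an upper confidence bound, uniformly over all error laws and over all $F$ with given $\kappa$ and $M$. In the second part $K$ is a parameter of the bound and not of the estimator. A constant $K$ suits the Gumbel domain, and $K=L$ suits the Weibull domain.

**Corollary 3.** *Assume (C1) and (C2), and fix $A\ge4/\kappa$. The following hold almost surely.*

1. *$\hat x^F\to x^F$. More precisely, $\hat x^F-x^F=O(d_n)$, where $d_n:=\inf\{d\ge2^{-n}:q(d)\ge n^{-1/5}\}$.*
2. *Suppose that, for some $\alpha,c>0$, some $\beta\ge0$ and all small $y>0$,*
$$c\,y^{\alpha-1}\le f(x^F-y)\le M y^{\alpha-1},\qquad H(y)\ge c\,y^\beta. \tag{4}$$
*Then, with $\sigma:=2\alpha+2\beta-\min(\alpha,1)$,*
$$\hat x^F-x^F=O\bigl(L^3(L^7/n)^{1/\sigma}\bigr).$$
3. *If $\bar F(x^F-y)$ and $H(y)$ are both at least $\exp(-y^{-\xi})$ for some $\xi>0$ and all small $y$, then $\hat x^F-x^F=O(L^{-1/\xi})$.*

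**Remark 4.** Theorem 2 is uniform in $A$ and $H$. If $\kappa$ is unknown, one may let $A=A_n\to\infty$ with $A_n\le\log L$. The rate in part 2 is then unchanged, and the rate in part 3 is multiplied by $A_n$. The estimator also adapts to the amount of misreporting. Suppose that $f$ satisfies (4) with $\alpha\ge1$ and that $P(\varepsilon>0)=p_n\le1/2$. Then $P(|Z-x^F|\le r)\le C(r^\alpha+p_nr)$, and (3) with $K=L$ gives the rate
$$\max\{n^{-1/\alpha},\,(p_n/n)^{1/(2\alpha-1)}\}$$
up to logarithms. For clean data this is the rate of the sample maximum.

We turn to lower bounds. Let $\mathcal P(\alpha,\beta)$ consist of the pairs $(F,H)$ that satisfy (C1) with $u=-\infty$, (C2), and (4) for $0<y\le1$, with given constants $\kappa\le1/2$, $M$ and $c$. The bound in Corollary 3(2) holds uniformly over this class, with probability at least $1-n^{-2}$.

**Theorem 5.**

1. *Let $F$ satisfy (C1) with $u=-\infty$, with $f$ non-increasing near $x^F$. Let the errors be independent of $X$, with $H$ the equal mixture of the point mass at zero and the standard exponential law. Let $F_d$ be the d.f. of $X$ given $X\le x^F-d$. There is $c_F>0$ with the following property. If $d\le c_F$ and*
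$$n\,\bar F(x^F-2d)^2\le c_F\,d, \tag{5}$$
*then $F_d$ satisfies (C1) with constants $\kappa$ and $2M$, and every endpoint estimator errs by at least $d/2$, with probability at least $1/4$, under $(F,H)$ or under $(F_d,H)$.*
2. *Let $\alpha\ge1$ or $\beta=0$, and let $M$ and $1/c$ be large enough. There is $c'>0$ such that, for all large $n$ and every estimator $\theta_n$,*
$$\sup_{\mathcal P(\alpha,\beta)}P\bigl(|\theta_n-x^F|\ge c'n^{-1/\sigma}\bigr)\ge\tfrac14.$$

Part 1 concerns each individual $F$, and it shows that (3) is the right condition. If $f$ is bounded and $H(0)>0$, then (3) with $K=L$ follows from $n\bar F(x^F-d)^2\ge CL^7d$, and it gives an error of order $L^3d$ when this tends to zero. Up to logarithms, the two bounds therefore meet at the distance $d$ that solves
$$n\,\bar F(x^F-d)^2=d.$$
The corresponding equation for the maximum of an error-free sample is $n\bar F(x^F-d)=1$.

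Our last theorem covers errors of either sign that depend on the true value. Let $Q(r)$ be the supremum of $P(Z\in I)$ over closed intervals $I\subset(u,\infty)$ of length $r$.

**Theorem 6.** *Assume (C1) and (C3). There are $n_0$ and $r_0>0$, depending on the law of $(X,\varepsilon)$ and on $u$, such that for $n\ge n_0$ the following holds with probability at least $1-n^{-2}$. If $K\in[1,L]$, $d\ge2^{-n}$, $r:=12K^2d/\kappa\le r_0$ and*
$$n\,\bar F(x^F-d)^2\ge L^4e^{86L/(\kappa K)}\,Q(r), \tag{6}$$
*then $|\tilde x^F-x^F|\le r$. In particular, $\tilde x^F\to x^F$ almost surely. Under the conditions on $F$ in Corollary 3(2) and 3(3), $\tilde x^F$ attains the rates stated there, with $\beta=0$.*

The estimator $\tilde x^F$ requires no knowledge of $\kappa$, $M$ or $H^*$. The error law in Theorem 5(1) satisfies (C3), so that lower bound applies here too.

## 4 Comparative study of the rates

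Models 1 and 2 of Fraga Alves, Neves and Rosário (2017) satisfy (C1) with $u=-\infty$. Their Models 3 and 4, which live on $(0,1)$, satisfy it when $u-B>0$. A key example in the Gumbel domain is the negative Fréchet model
$$\bar F(x^F-y)=\exp(-y^{-\xi}),\qquad y>0.$$
It satisfies (C1) with $u=-\infty$ for any $\kappa<1$ such that $\xi\arcsin\kappa<\pi/2$.

Table 1 lists the rates, with $\gamma=-1/\alpha$ for the power tails (4). The first two rows omit logarithmic factors.

**Table 1.** Rates of convergence to the endpoint.

| Tail | Error-free maximum | $\hat x^F$, $H(0)>0$ | $\hat x^F$, $H(y)\ge cy^\beta$ |
|---|---|---|---|
| power, $\gamma<-1$ | $n^\gamma$ | $n^\gamma$ | $n^{\gamma/(1-2\beta\gamma)}$ |
| power, $-1\le\gamma<0$ | $n^\gamma$ | $n^{\gamma/(2+\gamma)}$ | $n^{\gamma/(2+\gamma-2\beta\gamma)}$ |
| negative Fréchet | $L^{-1/\xi}$ | $L^{-1/\xi}$ | $L^{-1/\xi}$ |

The entry at the top right is only an upper bound when $\beta>0$. All other entries for $\hat x^F$ are matched by Theorem 5. For the last row, (5) holds with $d=L^{-1/\xi}/2$, and $F_d$ also satisfies the tail bound in Corollary 3(3), because $f$ is monotone near $x^F$. In this Gumbel model, misreporting thus leaves the order of the error unchanged.

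The next result shows what cannot be recovered and why the assumptions are needed.

**Proposition 7.** *In each of the following cases, two models give the same law of $Z$.*

1. *Both satisfy (C1) and (C2), and their EVIs are $-1/3$ and $-1$.*
2. *Both satisfy (C2) and (C3), both d.f.s lie in the Gumbel domain and have densities with bounded derivatives of all orders on $\mathbb R$, and their endpoints differ.*
3. *Both satisfy (C1), and (C3) with the strict inequality relaxed to $\ge$, and their endpoints differ.*

## 5 Concluding remarks

Our findings and their limits are as follows.

- For a density satisfying (C1), independent overstatements of unknown law do not hide the endpoint, provided they can be arbitrarily small. They can hide the EVI.
- One estimator serves the Weibull and Gumbel domains. It is strongly consistent and, given a lower bound on $\kappa$, it is an upper confidence bound.
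- Errors of either sign, depending analytically on the true value, can be handled without tuning when zero is the most probable error at the endpoint.
- Condition (C1) is stronger than a condition on the tail alone. It must hold wherever the errors can come from, so a lifetime distribution calls for a threshold and bounded overstatements. Infinite differentiability is not a substitute.
- For power tails, logarithmic factors separate the upper and lower bounds. The constants have not been optimized, and we make no claim about sample sizes as small as those of present supercentenarian databases.

## Appendix A: Proofs

We translate the data so that $x^F=0$, and we put $A_0:=4/\kappa$ and $J_h:=[-A_0h,3h]$. For a finite measure $\mu$, let
$$a_\mu(x,h,\nu):=\int e^{\mathrm i\nu z/h}\,n^{-(z-x)^2/h^2}\,\mu(dz).$$
We write $a_F$ and $a_Z$ when $\mu$ is the law of $X$ or of $Z$, and we drop $h$ and $\nu$ when they are fixed. Under (C2),
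$$a_Z(x)=\int e^{\mathrm i\nu s/h}a_F(x-s)\,H(ds). \tag{7}$$
The constant $C$ may change from line to line. Three lemmas prepare the main proof. The first controls the sampling error.

**Lemma 8.** *There are absolute constants $C$ and $n_1$ such that, for $n\ge n_1$ and any law of $Z$, the following hold with probability at least $1-n^{-2}$. The number $N(I)$ of observations in any interval $I$ satisfies*
$$N(I)\le2nP(Z\in I)+CL,\qquad nP(Z\in I)\le2N(I)+CL, \tag{8}$$
*and every admissible triple satisfies*
$$|T_n(x,h,\nu)-n\,a_Z(x,h,\nu)|\le C\sqrt{L\,(N_n(x,h)+L)}. \tag{9}$$

**Proof:** By the quantile transformation, it suffices to prove (8) for uniform observations. Any interval can then be bracketed, to within length $2/n$, by intervals with ends in $n^{-1}\mathbb Z$. Bernstein's inequality and a union bound over these intervals give (8) with probability at least $1-n^{-3}$.

For (9), including the observations outside the window changes $T_n$ by at most $n^{-8}$. After multiplication by a number of modulus one, the summands become $e^{\mathrm i\nu t}n^{-t^2}$ with $t=(Z_j-x)/h$. This function is $2n$-Lipschitz in $t$ and $1$-Lipschitz in $\nu$. Moving $(x,\nu)$ to a nearest point $(x',\nu')$ of the grid $n^{-3}h\mathbb Z\times n^{-3}\mathbb Z$ therefore changes the sum and its mean by at most $3/n$.

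Let $I':=[x'-2h,x'+2h]$, which is contained in $[x-3h,x+3h]$. Outside $I'$ the summands have modulus at most $n^{-4}$. If $nP(Z\in I')\le1$, then the sum and its mean are both $O(L)$, by (8).

At each scale, every real number lies in at most $5n^3$ of the intervals $I'$. So at most $5n^4$ of them have $nP(Z\in I')>1$, which leaves $O(n^9)$ grid triples in all. For each of these, the variance of the sum is at most $2nP(Z\in I')$. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-3}$, all their deviations are at most $C\{\sqrt{LnP(Z\in I')}+L\}$. The second inequality in (8) now gives (9). ∎

The second lemma shows that there is no signal where the density is analytic.

**Lemma 9.** *Let $\mu$ have total mass at most $M'$. Suppose that its density on $[x-3h,x+3h]$ extends holomorphically to $|\zeta-x|<4h$, with modulus at most $M'/h$. Then $|a_\mu(x,h,\nu)|\le9M'n^{-7}$ for $\nu\ge8L$.*

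**Proof:** Put $t=(z-x)/h$. The range $|t|>3$ contributes at most $M'n^{-9}$. Replace the segment $[-3,3]$ by the other three sides of the rectangle of height one above it. The modulus of $e^{\mathrm i\nu t-Lt^2}$ is at most $e^{-\nu+L}\le n^{-7}$ on the top side and at most $n^{-8}$ on the vertical sides. The new path has length $8$. ∎

Under (C1), Lemma 9 applies to $F$ when $A_0h\le1$ and $u-B<x\le-A_0h$, because then $\kappa\ell(x)\ge4h$. For $x>3h$ we have $|a_F(x)|\le n^{-9}$. Hence
$$|a_F(x,h,\nu)|\le9Mn^{-7}\qquad\text{if }A_0h\le1,\ \ \nu\ge8L,\ \ x>u-B,\ \ x\notin J_h. \tag{10}$$

The third lemma is the crux: no error law can remove the signal at the endpoint. We average the local coefficients with an exponential weight, which makes them factorize. The modulus of the product is unchanged if $X$ is reflected. This turns $\varepsilon+X$ into the nonnegative variable $\varepsilon-X$, whose Fourier transform cannot be small on most of the line.

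**Lemma 10.** *Assume (C1) and (C2). Let $K\in[1,L]$, $d>0$, $h\ge K^2d$, $A_0h\le1$ and $A_0h<-u$. Put*
$$\tau:=\max\{|a_Z(x,h,\nu)|:\ -A_0h\le x\le Kh,\ 8L\le\nu\le n\}.$$
*If $n$ exceeds a bound depending only on $M$, then*
$$\tau+2n^{-3}\ \ge\ L^{-1/2}\,e^{-43L/(\kappa K)}\,q(d). \tag{11}$$

**Proof:** Take $n$ so large that $9Mn^{-7}\le n^{-3}$ and $1\le L^3\le n$. Write $\omega=\nu/h$ with $8L\le\nu\le n$, and let $\lambda:=3L/(Kh)$.

*Factorization.* Consider the probability density
$$\psi(x):=\lambda e^{-\lambda(x+A_0h)}\,\mathbf 1\{x\ge-A_0h\}.$$
It gives mass at most $n^{-3}$ to $(Kh,\infty)$, and $|a_Z|\le1$. Hence $|\int\psi\,a_Z\,dx|\le\tau+n^{-3}$.

Insert (7) and discard the part where $x-s<-A_0h$. There we have $x-s>u-B$, so by (10) this changes the integral by at most $n^{-3}$. In the remaining part substitute $x=x'+s$. Since $s\ge0$, we have $\psi(x'+s)=e^{-\lambda s}\psi(x')$ for $x'\ge-A_0h$. The remaining part therefore equals
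$$\mathbb E\bigl[e^{-\lambda\varepsilon}e^{\mathrm i\omega\varepsilon}\bigr]\ \mathbb E\bigl[V(X)e^{\mathrm i\omega X}\bigr],\qquad V(z):=\int\psi(x)\,n^{-(z-x)^2/h^2}dx\in[0,1].$$

*Reflection.* The function $V$ is real and does not depend on $\omega$. Conjugating the second factor and using independence, we see that the product has the same modulus as
$$\Phi(\omega):=\mathbb E\bigl[e^{-\lambda\varepsilon}\,V(X)\,e^{\mathrm i\omega(\varepsilon-X)}\bigr].$$
As $\Phi(-\omega)=\overline{\Phi(\omega)}$, we obtain
$$|\Phi(\omega)|\le\tau':=\tau+2n^{-3}\qquad\text{for }8L/h\le|\omega|\le n/h. \tag{12}$$

*Upper bound on the imaginary axis.* Because $\varepsilon-X\ge0$, the function $\Phi$ is holomorphic in the upper half-plane, continuous on its closure, and bounded by one. For such functions the Poisson–Jensen inequality (Koosis, 1988, Chapter III) states that
$$\log|\Phi(\mathrm i\Lambda)|\le\frac1\pi\int\frac{\Lambda\log|\Phi(\omega)|}{\Lambda^2+\omega^2}\,d\omega,\qquad\Lambda>0.$$
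Take $\Lambda:=LK/h$. The Cauchy law in this formula gives the frequencies not covered by (12) a probability $\eta\le8/K+LK/n\le9/K$. If $\tau'\le1$, then, since $\tau'\ge n^{-3}$,
$$\Phi(\mathrm i\Lambda)\le(\tau')^{1-\eta}\le\tau'\,e^{27L/K}. \tag{13}$$
If $\tau'>1$, the bound between the outer terms is trivial.

*Lower bound on the imaginary axis.* On the event $\varepsilon-X\le d$ we have $e^{-\Lambda(\varepsilon-X)}\ge e^{-L/K}$ and $e^{-\lambda\varepsilon}\ge e^{-3L/K}$. Restrict the integral that defines $V(X)$ to $[X-hL^{-1/2},X]$, which is contained in $[-A_0h,0]$. This gives
$$V(X)\ge e^{-1}\lambda hL^{-1/2}e^{-\lambda A_0h}\ge L^{-1/2}e^{-3A_0L/K}.$$
Therefore $\Phi(\mathrm i\Lambda)\ge L^{-1/2}e^{-(4+3A_0)L/K}q(d)$. Combining this with (13) and $31+3A_0\le43/\kappa$ proves (11). ∎

**Proof of Proposition 1:** Let $x\in(u,0)$ and $s\in[0,B]$. Then $x-s>u-B$ and $\ell(x-s)\ge\ell(x)$. So $\int f(\zeta-s)H(ds)$ is holomorphic on $|\zeta-x|<\kappa\ell(x)$, and its restriction to the real line is a density of $Z$ near $x$.

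Suppose that $Z$ also had an analytic density near $0$. It would extend boundedly to a disc $|\zeta|<\rho$. Fix $K=172/\kappa$, and fix $h=K^2d$ so small that $(A_0+K+4)h<\min(\rho,1,-u)$. Lemma 9, applied to the law of $Z$, gives $\tau=O(n^{-7})$. Lemma 10 gives $\tau+2n^{-3}\ge L^{-1/2}n^{-1/4}q(d)$, with $q(d)>0$. These are incompatible for large $n$. ∎

**Proof of Theorem 2:** We work on the event of Lemma 8.

*Part 1.* Let $(x,h,\nu)$ be admissible, with $Ah\le1$ and $x+Ah<0$. By (7) and (10), $|a_Z(x)|\le9Mn^{-7}$. If the triple were significant, then $L\sqrt{N_n+1}\le|T_n|\le N_n$, so $N_n\ge L^2$. By (9) we would then have
$$|T_n|\le9Mn^{-6}+C\sqrt{2LN_n}<L\sqrt{N_n+1}$$
for large $n$, a contradiction.

*Part 2.* Take $h$ to be the power of two in $[K^2d,2K^2d)$. Then $h\ge2^{-n}$ and $(A+K+3)h<r$. It follows that Lemma 10 applies, that $Ah\le1$, and that a triple $(x,h,\nu)$ attaining $\tau$ is admissible. Its window lies in $[-r,r]$.

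Put $p:=P(|Z|\le r)$. Since $|Z|\le\varepsilon-X$, we have $p\ge q(d)$, and (3) gives $np\ge nq(d)^2/p\ge L^4$. By (8), $N_n+L\le3np$ for large $n$. Now (9), (11) and (3) yield
$$|T_n|\ge L^{3/2}\sqrt{np}-2n^{-2}-C\sqrt{3Lnp}\ \ge\ L\sqrt{3np}\ \ge\ L\sqrt{N_n+1}.$$
The triple is therefore significant, and $\hat x^F\le x+Ah\le(K+A)h\le r$. ∎

**Proof of Corollary 3:** By the Borel–Cantelli lemma, the conclusions of Theorem 2 hold almost surely for all large $n$.

For $K=172/\kappa$ the exponential factor in (3) equals $n^{1/2}$. So (3) holds for large $n$ whenever $q(d)\ge n^{-1/5}$. Since $q(d)>0$ for all $d>0$, we have $d_n\to0$, and part 1 follows. In part 3, $q(d)\ge\exp\{-2(d/2)^{-\xi}\}$, so $d_n\le2(10/L)^{1/\xi}$ for large $n$.

In part 2, $q(d)\ge C^{-1}d^{\alpha+\beta}$ for small $d$. By (C1) and (4), every interval of length $2r$ in $(u-B,\infty)$ has $F$-probability at most $Cr^{\min(\alpha,1)}$. Conditioning on $\varepsilon$ gives the same bound for $P(|Z|\le r)$. With $K=L$ we have $r\le CL^3d$, and (3) holds once $nd^\sigma\ge CL^7$. ∎

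**Proof of Theorem 5:** We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If two laws of $Z$ have $\chi^2$-divergence at most $1/(4n)$, or total variation distance at most $1/(2n)$, then their $n$-fold products are within total variation $1/2$. If the endpoints differ by $d$, every estimator then errs by at least $d/2$, with probability at least $1/4$, in one of the two models. Let $\mathcal E$ denote the standard exponential law.

*Part 1.* Put $f_1:=f\,\mathbf 1_{(-d,0)}$ and $b:=\int f_1$, and take $d$ so small that $b\le1/2$. Truncation only shrinks the discs in (C1), and it multiplies $f$ by at most $2$. So $F_d$ satisfies (C1) as claimed.

Let $g$ and $g_d$ be the densities of $Z$ in the two models. Then
$$g-g_d=\tfrac12f_1+\tfrac12f_1*\mathcal E-b\,g_d,\qquad g\ge\tfrac12g_d.$$
The function $f_1*\mathcal E$ vanishes for $z\le-d$ and is at most $be^{-z}$ elsewhere. For $z>-d$ and small $d$,
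$$g(z)\ge\tfrac12e^{-z}\,\mathbb E[e^X;X\le-d]\ge C^{-1}e^{-z}.$$
Using $b^2\le d\int f_1^2$ and the monotonicity of $f$, we get
$$\int\frac{(g-g_d)^2}{g}\le C\Bigl(\int f_1^2+b^2\Bigr)\le Cf(-d)\,b\le C\,\frac{\bar F(-2d)^2}{d}.$$
Under (5) this is at most $1/(4n)$, if $c_F$ is small enough.

*Part 2.* Let $-X$ have the gamma density $\phi(y)=y^{\alpha-1}e^{-y}/\Gamma(\alpha)$. Then $F$ and its translates satisfy (C1) and the first half of (4).

If $\alpha<1$ and $\beta=0$, take $\varepsilon=0$. Since $\phi$ is decreasing, $F$ and its translate by $d$ are within total variation $Cd^\alpha$. A small multiple of $n^{-1/\alpha}$ is then a suitable $d$.

Now let $\alpha\ge1$. Fix an integer $k\ge\alpha$ and let $d\le1/k$. With $\delta_s$ the point mass at $s$, define for $i=0,1$
$$H_i:=\frac{d^\beta}{2^{k}}\sum_{\substack{0\le j\le k\\ j\equiv i\ (\mathrm{mod}\ 2)}}\binom kj\delta_{jd}\ +\ \Bigl(1-\frac{d^\beta}2\Bigr)\frac{\delta_d+\delta_d*\mathcal E}{2}.$$
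Both are probability laws with an atom of size at least $1/4$ at $d$. The law $H_0$ also has the atom $2^{-k}d^\beta$ at zero, so $(F,H_0)\in\mathcal P(\alpha,\beta)$. The law $H_1$ lives on $[d,\infty)$. Translating it by $-d$, and $F$ by $d$, gives a member of $\mathcal P(\alpha,\beta)$ with endpoint $d$ in which $Z$ has density $f*H_1$.

The two densities of $Z$ differ by $2^{-k}d^\beta\Delta$, where
$$\Delta(z):=\sum_{j=0}^k(-1)^j\binom kjf(z-jd).$$
This vanishes for $z>kd$. For $z<0$ it is bounded by $d^k\sup_{0\le s\le kd}|\phi^{(k)}(|z|+s)|$. Hence
$$|\Delta(z)|\le C\times\begin{cases}d^{\alpha-1},&-d\le z\le kd,\\ d^k|z|^{\alpha-1-k},&-1\le z<-d,\\ d^kf(z-d),&z<-1.\end{cases}$$
Moreover $f*H_0\ge\frac14(f+f*\mathcal E)(\cdot-d)$, and $f*\mathcal E$ is bounded away from zero on $[-2,1]$. So the $\chi^2$-divergence is at most
$$Cd^{2\beta}(d^{2\alpha-1}+d^{2k})\le Cd^\sigma.$$
Take $d$ to be a small multiple of $n^{-1/\sigma}$. ∎

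Theorem 6 needs one more lemma, which shows that an analytic weight acts on the signal almost as a constant. Write $w_sF$ for the measure $w(z,s)F(dz)$, and put
$$m_h:=n^{-6}+\max\{|a_F(x,h,\nu)|:x\in J_h,\ 8L\le\nu\le n\}.$$
In the next two proofs, constants may depend on the model.

**Lemma 11.** *Assume (C1) and (C3). For all small $h$ and large $n$, uniformly in $s$, in $x>u-B$ and in $8L\le\nu\le n$,*
$$\bigl|a_{w_sF}(x)-w(0,s)\,a_F(x)\,\mathbf 1\{x\in J_h\}\bigr|\le C(h\,m_h+n^{-6}).$$

**Proof:** For $x\notin J_h$ the argument for (10) applies to $w_sF$, with $M^2$ in place of $M$. So let $x\in J_h$. Put $\rho:=\min(1,-u/2)$ and take $A_0h<\min(\rho,\kappa/2)$.

The function $a_F$ is entire in its first argument, and $|a_F(x+\zeta)|\le n^{(\operatorname{Im}\zeta)^2/h^2}$. Consider $a_F(x+\zeta)\,n^{-6\zeta^2/\rho^2}$. On the strip $|\operatorname{Im}\zeta|\le h$ it is bounded by $n^7$. On the real line it is bounded by $m_h$: this follows from (10) when $|\zeta|<\rho$, and from the Gaussian factor otherwise. Hadamard's three lines theorem and $m_h\ge n^{-6}$ bound it by $m_hn^{13|\operatorname{Im}\zeta|/h}$ on the strip. Therefore
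$$|a_F(x+\zeta)|\le m_h\,e^{19L|\zeta|/h},\qquad|\zeta|\le h.$$

With $t=(z-x)/h$, completing the square gives
$$\int e^{\theta t}e^{\mathrm i\nu z/h}n^{-t^2}F(dz)=e^{\theta^2/(4L)}\,a_F\Bigl(x+\frac{\theta h}{2L}\Bigr).$$
For complex $|\theta|\le2L$ this has modulus at most $m_he^{10|\theta|}$. Cauchy's estimate on the circle $|\theta|=j$ yields
$$\Bigl|\int t^je^{\mathrm i\nu z/h}n^{-t^2}F(dz)\Bigr|\le e^{10j}m_h,\qquad1\le j\le2L. \tag{14}$$

Let $k:=\lceil L\rceil$, and let $R(t)=\sum_{j<k}c_jt^j$ be the Taylor polynomial of $w(x+ht,s)$. By (C3), all Taylor coefficients satisfy $|c_j|\le M(2h/\kappa)^j$, and $|c_0-w(0,s)|\le Ch$. Take $2h/\kappa\le e^{-11}$.

For $|t|\le3$, we have $|w-R|\le2M(6h/\kappa)^k\le2Mn^{-6}$. For $|t|>3$, we have $|R(t)|\le2M(|t|/3)^k$ and $(|t|/3)^kn^{-t^2}\le n^{-9}$. So replacing $w$ by $R$ changes $a_{w_sF}(x)$ by at most $3Mn^{-6}$. By (14), the terms of $R$ with $j\ge1$ contribute at most
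$$Mm_h\sum_{j\ge1}(2e^{10}h/\kappa)^j\le Ch\,m_h.$$
This proves the lemma. ∎

**Proof of Theorem 6:** Under (C3), $a_Z(x)=\int e^{\mathrm i\nu s/h}a_{w_sF}(x-s)H(ds)$. By Lemma 11, for $x>u$,
$$a_Z(x)=\int_{x-s\in J_h}e^{\mathrm i\nu s/h}a_F(x-s)\,H^*(ds)+O(h\,m_h+n^{-6}). \tag{15}$$

Put $p_0:=H^*\{0\}$, $p_1:=\max_{s\ne0}H^*\{s\}$ and $\eta:=(p_0-p_1)/5>0$. The concentration function of a finite measure tends to its largest atom. We can therefore choose $h_0$ so that, for $h\le h_0$:

- Lemma 11 applies, its constant satisfies $Ch\le\eta$, and all points of $J_h$ are admissible;
- an interval of length $(A_0+3)h$ has $H^*$-mass at most $p_1+\eta$ if it does not contain zero, and at most $p_0+\eta$ if it does.

The range of integration in (15) contains zero exactly when $x\in J_h$. Up to terms $O(n^{-6})$, it follows that $|a_Z|\le2m_h$ at all admissible triples of scale $h$, and that
$$\sup_{x\notin J_h,\ \nu}|a_Z|\le(p_1+2\eta)\,m_h,\qquad\sup_{x\in J_h,\ \nu}|a_Z|\ge(p_0-2\eta)\,m_h. \tag{16}$$
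The two bounds in (16) differ by $\eta m_h$. From now on we work on the event of Lemma 8.

*Location of the peak.* Suppose that $h\le h_0$ and $S_n(h)\ge L\sqrt{N_n(h)+1}$. Since $S_n(h)\le N_n(h)$, both quantities are at least $L^2$. By (9), every sampling error at this scale is at most $CL^{-1/2}S_n(h)$. This forces $nm_h\ge S_n(h)/3$ for large $n$. The sampling errors, the terms $O(n^{-5})$ and the slack of one in (2) are then all $o(nm_h)$. By (16), any triple with $|T_n|\ge S_n(h)-1$ has $x\in J_h$. Hence $\tilde h\le h_0$ implies $|\tilde x^F|\le A_0\tilde h$.

*Size of the selected scale.* Let $h$ be the power of two in $[K^2d,2K^2d)$. Then $6h\le r$, and $h\le h_0$ if $r_0$ is small. Lemma 10, applied with $\varepsilon=0$, together with (10) and (6), gives
$$nm_h\ge L^{3/2}\sqrt{nQ(r)}-2n^{-2}.$$
For small $r_0$ we have $Q(r)\ge P(X\ge-d,\ \varepsilon=0)\ge\frac12p_0\bar F(-d)$, so (6) implies $nQ(r)\ge p_0^2L^4/4$. By (8), $N_n(h)+L\le3nQ(r)$. Since $p_0-2\eta\ge3p_0/5$, the bounds (9) and (16) give
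$$S_n(h)\ge\tfrac12p_0L^{3/2}\sqrt{nQ(r)}\ge L\sqrt{N_n(h)+1}$$
for large $n$. Thus $\tilde h\le h$, and $|\tilde x^F|\le A_0h\le r$.

Finally, $Q(r)$ is at most $M$ times the largest $F$-probability of an interval of length $r$ in $(u-B,\infty)$. Consistency and the rates therefore follow as in the proof of Corollary 3. ∎

**Proof of Proposition 7:**

*Part 1.* The densities $\frac12y^2e^{-y}$ and $(1-y)^2e^{-y}$ on $(0,\infty)$ have characteristic functions $(1-\mathrm i\omega)^{-3}$ and $(1-\omega^2)(1-\mathrm i\omega)^{-3}$. Give the first to $-X$ and the second to $\varepsilon$, or the other way round. In both cases $Z$ has characteristic function $(1-\omega^2)(1+\omega^2)^{-3}$, and (C1) and (C2) hold with $u=-\infty$. The EVIs are $-1/3$ and $-1$, respectively.

*Part 2.* Let $F$ be negative Fréchet and $H=\frac23\delta_0+\frac13\delta_1$. Then $Z$ has d.f. $\frac23F+\frac13F(\cdot-1)$, which has the stated properties and endpoint $1$. The second model takes this d.f. for $X$, with $\varepsilon=0$.

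*Part 3.* Take $F$ negative Fréchet with independent errors of law $\frac12(\delta_0+\delta_1)$, and compare with $F(\cdot-1)$ and errors of law $\frac12(\delta_{-1}+\delta_0)$. ∎

## References

Belzile, L. R., Davison, A. C., Gampe, J., Rootzén, H., and Zholud, D. (2022). Is there a cap on longevity? A statistical review. *Annu. Rev. Stat. Appl.*, 9:21–45.

Brunel, V.-E., Klusowski, J. M., and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli*, 27:772–793.

Capitao-Miniconi, J., Gassiat, E., and Lehéricy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Florens, J.-P., Simar, L., and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. *J. Amer. Statist. Assoc.*, 115:425–441.

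Fraga Alves, I. and Neves, C. (2014). Estimation of the finite right endpoint in the Gumbel domain. *Statist. Sinica*, 24:1811–1835.

Fraga Alves, I., Neves, C., and Rosário, P. (2017). A general estimator for the right endpoint with an application to supercentenarian women's records. *Extremes*, 20:199–237. arXiv:1412.3972.

Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.*, 68:39–49.

Hall, P. (1982). On estimating the endpoint of a distribution. *Ann. Statist.*, 10:556–568.

Hall, P. and Simar, L. (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. *J. Amer. Statist. Assoc.*, 97:523–534.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators II*. Springer.

Kneip, A., Simar, L., and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *J. Econometrics*, 184:379–393.

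Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Newman, S. J. (2018). Errors as a primary cause of late-life mortality deceleration and plateaus. *PLoS Biol.*, 16:e2006776.

Qi, J. (2026). Shape without scale: an identifiability dichotomy for a bounded tail observed through a non-additive measurement kernel. arXiv:2609.27384.

Raimondo, M. (1998). Minimax estimation of sharp change points. *Ann. Statist.*, 26:1379–1397.

Rootzén, H. and Zholud, D. (2017). Human life is unlimited – but short. *Extremes*, 20:713–728.

Sjöstrand, J. (1982). Singularités analytiques microlocales. *Astérisque*, 95.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, Y. (1995). Jump and sharp cusp detection by wavelets. *Biometrika*, 82:385–397.
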